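# On the Cube-Root Price of (Even a Single) Change Point in Satisficing Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Xie (2026) showed that one unknown change point raises satisficing regret from a constant to order $\log T$. We determine how much worse the effect can be. We give a realizable two-armed problem whose stationary regret is at most $2$ and whose minimax regret with $L\ge2$ segments is $\Theta(L^{2/3}T^{1/3})$. Their Gaussian example has the same nonstationary rate once the threshold need not lie midway between the two means. No problem with bounded stationary regret does worse. More generally, a black-box reduction for arbitrary arm sets turns stationary regret $\mathcal O(T^\alpha)$ into nonstationary regret $\mathcal O(L^{1-\kappa}T^\kappa)$, with the optimal exponent $\kappa=\max\{\alpha,1/(3-2\alpha)\}$. Up to logarithmic factors, attaining this rate in general requires knowledge of $L$ exactly when $\alpha<1/2$.

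## 1. Introduction

A bandit learner trades immediate reward against information. Often its goal is only to meet a target, such as a service level, which is Simon's (1956) notion of *satisficing*. Satisficing regret formalizes this goal by adding up the amounts by which the selected arms fall short of a threshold $S$. If the environment is stationary and some arm exceeds $S$, this regret can be bounded independently of the horizon $T$ (Michel et al. 2023, Feng et al. 2024).

Zhang et al. (2026) asked whether such bounds survive when there are $L$ stationary segments. A learner who is told the change points can restart at each one and pay $\mathcal O(L)$. Without this information, they proved that the optimal regret is of order $L\log T$ for $L\ge 2$, with constants that depend on the distances between the means and $S$. Their lower bound uses one symmetric pair of mean vectors. This leaves a broader question:

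> *If a satisficing problem is easy when stationary, how hard can unknown change points make it?*

A logarithmic factor might seem to suffice in general. A change hurts a satisficing learner only through the arm being played, so it cannot hide entirely in an unexplored arm.

### 1.1. Our Contributions

We show that the price can be polynomial, and we find its largest possible exponent.

- In Section 4.1, we keep the Gaussian arms of Zhang et al. (2026) at least $2\Delta$ apart but let the threshold be off-center. The minimax regret changes from their $\frac L\Delta\log\frac{\Delta^2T}{L}$ scaling to $\frac L\Delta\big(\frac{\Delta^2T}{L}\big)^{1/3}$. With a suitable bounded noise, the cube root persists even though the stationary regret is at most $2$. On this problem no policy is minimax optimal in both their general and their special regime. This answers the minimax version of a question in their conclusion.

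- In Section 4.2, we prove that the cube root is the worst case over all bandit problems with bounded stationary regret, with no logarithmic loss. Our reduction needs only an expected-regret bound in stationary environments. Its main tool is a randomized *audit* that uses $\mathcal O(1)$ pulls on average and raises an alarm with probability roughly proportional to an arm's shortfall.

- In Section 5, we treat unknown $L$. For stationary rates of $\sqrt T$ or more, one policy essentially matches restarting at the true change points. Below $\sqrt T$, not knowing $L$ can cost a further polynomial factor.

### 1.2. Related Work

**Satisficing Regret.** Bounded regret with a known optimal mean was studied by Bubeck et al. (2013). Michel et al. (2023) treat a general threshold. Feng et al. (2024) give a stationary reduction that samples an arm from an oracle's trajectory and tests it against $S$, an idea our audits build on. The closest work is Zhang et al. (2026). We know of no earlier result bounding nonstationary satisficing regret by its stationary counterpart for general classes.

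**Nonstationary Bandits.** For dynamic regret, Garivier and Moulines (2011) show that stationary regret $r$ forces nonstationary regret of order $T/r$. X. Zhang (2026) finds the corresponding frontier for a deterministic family. For satisficing we obtain $\sqrt{T/r}$. Section 3 uses Garivier and Moulines's device of placing a change in a poorly explored window, repeated over independent blocks as in Besbes et al. (2014). For tracking a mean under squared loss, Gafni et al. (2026) show that the price of a change is logarithmic.

**Black-Box Reductions.** Auer et al. (2019) adapt to unknown $L$ through randomized checks at many scales. The reduction of Wei and Luo (2021) also uses many scales and requires optimistic estimates from the base algorithm. Wang (2022) obtains such estimates from high-probability adversarial guarantees. These papers address the stronger dynamic-regret benchmark, at rates of $\sqrt{T}$ and above. We use the multiscale idea with a confidence radius in the style of Dümbgen and Spokoiny (2001).

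### 1.3. Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\mathrm{TV}$ denotes total variation distance. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\widetilde{\mathcal O}$ also hides powers of $\log T$.

## 2. Problem Formulation

A *problem* consists of a standard Borel arm set $\mathcal A$, a threshold $S\in[0,1]$, a class $\Theta$ of measurable mean functions $\theta:\mathcal A\to[0,1]$, and a zero-mean $1$-sub-Gaussian noise law $F$.

**Assumption 1 (Realizability).** Every $\theta\in\Theta$ has an arm with $\theta(a)>S$.

An environment $\nu=(\mu_1,\dots,\mu_T)\in\Theta^T$ is fixed in advance. Its *segments* are the maximal intervals on which $\mu_t$ is constant. Segment $\ell=0,1,\dots$ starts at round $T_\ell$ and has length $n_\ell$. At round $t$, a possibly randomized policy $\pi$ selects $a_t$ and observes $r_t=\mu_t(a_t)+\xi_t$, where the $\xi_t$ are i.i.d. with law $F$. The *shortfall* of this pull is $(S-\mu_t(a_t))_+$. Define

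$$
R_T^S(\pi;\nu)=\mathbb E\sum_{t=1}^T(S-\mu_t(a_t))_+,
\qquad
\mathcal R(T,L)=\inf_\pi\ \sup_{\nu\text{ with at most }L\text{ segments}}R_T^S(\pi;\nu).
$$

We write $R_T^S(\pi;\theta)$ when $\mu_t\equiv\theta$. Thus $\mathcal R(T,1)$ is the stationary minimax regret. All our examples use $S=1/2$.

## 3. A Two-Instance Framework for Nonstationary Lower Bounds

Call a pair $\theta^0,\theta^1\in\Theta$ *$(h,x,y)$-hard* if every policy satisfies

$$
R_h^S(\pi;\theta^0)\ge x\qquad\text{or}\qquad R_h^S(\pi;\theta^1)\ge y.
$$

The useful case is $x\ll y$. A stationary learner pays $x$ once to check for $\theta^1$. A nonstationary learner must decide whether to pay it again every $h$ rounds.

**Lemma 1.** *Suppose $\Theta$ contains an $(h,x,y)$-hard pair.*

*(a) For $2\le L\le T/h$, we have $\mathcal R(T,L)\ge\frac1{12}\min\{xT/h,\ Ly\}$.*

*(b) If $R_T^S(\pi;\theta^0)<x\lfloor T/h\rfloor$, then $\pi$ has regret at least $y$ in an environment with at most one change.*

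*Proof.* Let $q=\lfloor L/2\rfloor$ and $k=\lfloor T/(qh)\rfloor\ge2$. Split the first $qkh\ge T/2$ rounds into $q$ blocks, each made of $k$ windows of length $h$. Independently in each block, draw $J$ uniformly from $[k]$. Use $\theta^0$ before window $J$ and $\theta^1$ from window $J$ to the end of the block. Use $\theta^1$ in the leftover rounds. There are at most $2q\le L$ segments.

Fix a block and a window $i\le k/2$. The history before this window has the same law given $J=i$ as given $J>i$. Simulating that history and then following $\pi$ defines a randomized $h$-round policy $\pi'$. The expected regret in the window is at least

$$
\tfrac12R_h^S(\pi';\theta^0)+\tfrac1kR_h^S(\pi';\theta^1)\ge\min\{x/2,\ y/k\}.
$$

There are at least $qk/3$ such windows, and $q\ge L/3$. This proves (a).

For (b), one of the $\lfloor T/h\rfloor$ consecutive windows has regret below $x$ under $\theta^0$. Switch to $\theta^1$ at its start. ∎

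## 4. Regret Guarantees for General Satisficing Problems

Section 4.1 constructs problems on which change points are expensive. Section 4.2 shows that these problems are extremal.

### 4.1. Lower Bounds

**The Hard Instances.** For $0<\Delta\le1/4$, let

$$
\Theta_\Delta=\big\{\theta\in[0,1]^2:\ \max\{\theta(1),\theta(2)\}>S,\ \ |\theta(1)-\theta(2)|\ge2\Delta\big\}.
$$

For $0<\delta\le\Delta$, this class contains

$$
\theta^0=(S+\delta,\ S+\delta-2\Delta),\qquad\theta^1=(S-\delta,\ S-\delta+2\Delta).\tag{1}
$$

The choice $\delta=\Delta$ gives the pair of Zhang et al. (2026). Under Assumption 1, satisficing regret is at most standard regret. Hence UCB gives $\mathcal R(T,1)\lesssim\log(eT)/\Delta$ on all of $\Theta_\Delta$ (Lattimore and Szepesvári 2020, Chapter 7).

**Theorem 1.** *For $\Theta_\Delta$ with standard Gaussian noise and $2\le L\le\Delta^2T$,*

$$
\mathcal R(T,L)\asymp\frac L\Delta\Big(\frac{\Delta^2T}{L}\Big)^{1/3}.
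$$

The rate balances two costs. Checking the other arm every $h$ rounds costs about $T/(h\Delta)$. Between checks, the current arm can sink by about $h^{-1/2}$ unnoticed, which costs $\sqrt h$ per change.

Theorem 1 is consistent with the upper bound of Zhang et al. (2026, Theorem 3), which depends on the distances from the means to $S$. It shows that those distances cannot be replaced by the gap between the arms when $L\ge2$, although they can when $L=1$.

The next example has uniformly bounded stationary regret. As in their special regime, an environment has *no down-crossing* if an arm with mean at least $S$ never later has mean below $S$.

**Theorem 2.** *Consider $\Theta_{1/4}$ with noise density $f(u)=6(1-4|u|)_+^2$.*

*(a) One policy has regret at most $2$ in every environment with no down-crossing, at every horizon. In particular, $\mathcal R(T,1)\le2$.*

*(b) For $2\le L\le T$, we have $\mathcal R(T,L)\asymp L^{2/3}T^{1/3}$.*

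*(c) Let $1\le r\le T/32$. A policy with regret at most $r$ in every stationary environment has regret $\gtrsim\sqrt{T/r}$ in an environment with at most one change.*

Here known change points allow regret $2L$, while a single unknown one costs order $T^{1/3}$. Moreover, any policy with uniformly bounded regret in the special regime suffers order $\sqrt T$ with one change. It therefore cannot be minimax optimal in both regimes.

For other stationary rates, define

$$
\kappa=\kappa(\alpha)=\begin{cases}1/(3-2\alpha),&0\le\alpha\le1/2,\\ \alpha,&1/2\le\alpha\le1.\end{cases}
$$

**Theorem 3.** *For each $\alpha\in[0,1/2)$ there is a three-armed problem with standard Gaussian noise, not depending on $T$ or $L$, such that $\mathcal R(T,1)=\widetilde{\mathcal O}(T^\alpha)$ and $\mathcal R(T,L)\gtrsim L^{1-\kappa}T^\kappa$ for all $2\le L\le T$.*

### 4.2. Upper Bounds

We now allow an arbitrary problem and use it only through a stationary algorithm.

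**Assumption 2 (Stationary Oracle).** For each integer $h\ge1$, we are given a policy $\mathcal B_h$ and a number $\rho(h)$ with $\sup_{\theta\in\Theta}R_h^S(\mathcal B_h;\theta)\le\rho(h)$.

After a change, the oracle may behave arbitrarily. Monitoring its total reward is not enough, because surpluses on some arms can mask shortfalls on others. Monitoring each arm is not enough either, because the oracle may never repeat an arm. We therefore repeat its choices for random lengths of time.

**Audit Statistics.** For $w\in[h]$, let

$$
\beta_h(w)=14\sqrt{\frac{\log(eh/w)}{w}},\qquad N_h=\Big\lceil\frac{16\rho(h)}{\sqrt h}\Big\rceil+1344.
$$

> **Algorithm 1: Audit-and-Restart**
>
> **Input:** threshold $S$, oracle $(\mathcal B_h,\rho)$, parameter $h$.
>
> Run consecutive *epochs*. In each epoch, start a new copy of $\mathcal B_h$ and repeat the following *step*.
>
> 1. **Base pull.** Pull the arm $a$ proposed by $\mathcal B_h$ and return the reward to $\mathcal B_h$.
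> 2. Draw $U\sim\mathrm{Unif}(0,1)$ and set $M=|\{w\in[h]:\beta_h(w)\ge U\sqrt h\}|$.
> 3. **Audit.** Pull $a$ up to $M$ more times, withholding these rewards from $\mathcal B_h$. End the audit with an *alarm* as soon as, for some $w$, its last $w$ rewards average at most $S-\beta_h(w)$.
>
> The epoch is *aborted* at its $N_h$-th alarm. Otherwise it is *completed* after $h$ steps.

**Theorem 4.** *Under Assumption 2, in every environment with at most $L$ segments, Algorithm 1 satisfies*

$$
R_T^S(\pi;\nu)\lesssim\Big(\frac Th+L\Big)\rho(h)+(L-1)\sqrt h.\tag{2}
$$

*If $\rho(h)=Ah^\alpha$ with $A\ge1$ and $\alpha\in[0,1]$, then $\mathcal R(T,L)\lesssim AL^{1-\kappa}T^\kappa$ for all $L\le T$.*

Each alarm accounts for about $\sqrt h$ expected regret, whatever the oracle does. For $\alpha=0$, Theorem 4 matches Theorem 2(b) up to a constant. Taking $h=\lceil T/r\rceil$ also matches Theorem 2(c) for $r\le T^{1/3}$. For every $\alpha<1/2$, Theorem 3 shows that $\kappa$ cannot be lowered. For $\alpha\ge1/2$, it already equals the stationary exponent.

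## 5. When Is Adaptation to Unknown $L$ Achievable

The best $h$ in Theorem 4 depends on $L$. Consider instead the *doubling version* of Algorithm 1. It starts with $h=1$, doubles $h$ after a completed epoch, and resets $h$ to $1$ after an aborted epoch. It uses neither $T$ nor $L$.

**Theorem 5.** *If $\rho(h)=Ah^\alpha$ with $A\ge1$ and $\alpha\in[1/2,1]$, then in every environment with at most $L$ segments the doubling version satisfies*

$$
R_T^S(\pi;\nu)\lesssim AL^{1-\alpha}T^\alpha+\sqrt{LT\log(eT)}.
$$

The first term is the guarantee obtained by restarting at the true change points. Any stationary algorithm with a standard regret bound of this form can serve as the oracle. Below $\alpha=1/2$, no comparable result is possible.

**Theorem 6.** *Consider the problem of Theorem 3, and let $h$ be a power of two. Suppose a policy has regret below $Th^{\alpha-1}/48$ in every stationary environment. Then for each $2\le L\le\sqrt{T/h}$, it has regret at least $L\sqrt h/144$ in an environment with at most $L$ segments.*

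*Consequently, if $\lambda\ge1$ and one policy guarantees regret at most $\lambda L^{1-\kappa}T^\kappa$ with at most $L$ segments, for all $L\ge2$ simultaneously, then*

$$
\lambda\gtrsim T^{\kappa(1-2\kappa)/(2+2\kappa)}.
$$

Thus the term in (2) that is linear in $L$ is unavoidable over this range. For $\alpha=0$, not knowing $L$ costs a factor of order at least $T^{1/24}$.

## 6. Proofs

We repeatedly use $|\mathbb E_PV-\mathbb E_QV|\le\mathrm{TV}(P,Q)$ for $V\in[0,1]$. Subscripts $0$ and $1$ refer to stationary play under $\theta^0$ and $\theta^1$.

### 6.1. Proof of Theorem 1

Let $b=(T/(L\Delta))^{1/3}$. The claimed rate is $Lb$, and $L\le\Delta^2T$ gives $\Delta^{-2}\le b^2\le T/L$.

**Construct a hard pair.** Take (1) with $h=\lfloor b^2\rfloor\ge1/(2\Delta^2)$ and $\delta=1/(8\sqrt h)\le\Delta$. Let $Z$ count the pulls of arm 2 in $h$ rounds. Suppose $R_h^S(\pi;\theta^0)<1/(128\Delta)$. Arm 2 has shortfall at least $\Delta$ under $\theta^0$, so $\mathbb E_0Z<1/(128\Delta^2)\le h/64$. The chain rule gives

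$$
D_{\mathrm{KL}}(P_0\|P_1)\le2\delta^2h+8\Delta^2\,\mathbb E_0Z\le1/8.
$$

By Pinsker's inequality, $\mathrm{TV}(P_0,P_1)\le1/4$. Hence $\mathbb E_1Z\le h/2$ and $R_h^S(\pi;\theta^1)\ge\delta h/2$. The pair is therefore $(h,\frac1{128\Delta},\frac{\sqrt h}{16})$-hard, and Lemma 1(a) gives $\mathcal R(T,L)\gtrsim Lb$.

**Construct a matching policy.** Using UCB in Theorem 4 would lose a logarithmic factor. We instead alternate the sequential tests of Wald (1945) and Page (1954). Keep one arm as the *leader* and repeat the following cycle.

- *Duel.* Pull the two arms in pairs. Let $D$ be the running sum, within this duel, of the other arm's reward minus the leader's. Stop when $D\le-1/\Delta$ or $D\ge b$. In the second case, change the leader.
- *Hold.* Starting from $W=0$, pull the leader and update $W\leftarrow(W+S-r_t)_+$ until $W\ge b$.

Consider a random walk whose Gaussian increments $X$ have mean $d\in(0,1]$ and variance at most $2$. The first time $\tau$ at which it has risen by $z>0$ satisfies

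$$
d\,\mathbb E\tau\le z+3.\tag{3}
$$

This follows from Wald's identity, since log-concavity bounds the mean overshoot: $\mathbb E[X-u\mid X\ge u]\le\mathbb E[X\mid X\ge0]\le3$ for $u\ge0$.

**Bound the regret on one segment.** Fix a segment of length $n$ with gap $g\in[2\Delta,1]$. Only the worse arm can have a shortfall, and it is at most $g$. Extend the segment forever, and count the full regret of every cycle that meets its first $n$ rounds.

By (3), a hold costs at most $b+3$ in expectation from any state. The cycle already in progress when the segment starts costs $\mathcal O(b)$, again by (3). The other cycles are of two kinds.

- *The better arm leads at the start.* Then $e^{gD}$ is a martingale, so the leader changes with probability at most $e^{-\Delta b}$. The cycle costs at most $1/\Delta+3+e^{-\Delta b}(b+3)\lesssim1/\Delta$.
- *The worse arm leads at the start.* Then $e^{-gD}$ is a martingale, so the leader is kept with probability at most $e^{-2}$. The cycle costs at most $2b+6$.

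Let $n_+$ and $n_-$ be the expected numbers of cycles of these two kinds that start in the segment. While the better arm is held, $W$ is at most twice the largest absolute partial sum of the noise. By Kolmogorov's inequality, such a hold lasts more than $b^2/8$ rounds with probability at least $1/2$. So a cycle of the first kind lasts that long with probability at least $1/4$. At most $1+8n/b^2$ cycles this long can start in the segment. Also, every cycle after the first inherits its leader from the preceding duel. Therefore

$$
n_+\le4(1+8n/b^2),\qquad n_-\le1+e^{-\Delta b}n_++e^{-2}n_-.
$$

Since $be^{-\Delta b}\le1/\Delta\le b$, the segment costs

$$
\mathcal O(b+n_+/\Delta+bn_-)=\mathcal O\big(b+n/(\Delta b^2)\big).
$$

Summing over segments gives $\mathcal O(Lb+T/(\Delta b^2))=\mathcal O(Lb)$. ∎

### 6.2. Proof of Theorem 2

**Construct the policy for (a).** Pull uniformly random arms until a reward falls outside $(1/4,3/4)$. The noise lies in $(-1/4,1/4)$. A reward of at least $3/4$ therefore shows that the pulled arm exceeds $S$. A reward of at most $1/4$ shows, by realizability, that the other arm does. Play the certified arm forever. With no down-crossing, it incurs no regret.

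In every round some arm has mean outside $(1/4,3/4)$, and the noise is symmetric. Each round thus ends the search with probability at least $1/4$. Each costs at most $1/2$, so the regret is at most $2$.

**Construct a hard pair.** For any $h\ge1$, take (1) with $\Delta=1/4$ and $\delta=1/(56\sqrt h)$. Since $\int((\sqrt f)')^2=48$, shifting $\sqrt f$ by $2\delta$ changes it by at most $14\delta$ in $L^2$. Squared Hellinger distance is subadditive over products, and $\mathrm{TV}$ is at most the $L^2$ distance between root densities. So the laws of $h$ rewards from arm 1 under $\theta^0$ and $\theta^1$ are within $14\delta\sqrt h=1/4$ in total variation.

Let $E$ be the event that the first $h$ pulls are all of arm 1. It is determined by those $h$ rewards and the policy's randomness. Arm 2 has shortfall at least $1/4$ under $\theta^0$, so $R_h^S(\pi;\theta^0)<1/16$ implies $P_0(E)>3/4$. Then $P_1(E)\ge1/2$ and $R_h^S(\pi;\theta^1)\ge\delta h/2$. The pair is $(h,\frac1{16},\frac{\sqrt h}{112})$-hard.

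**Optimize $h$.** Lemma 1(a) with $h=\lfloor(T/L)^{2/3}\rfloor$ gives the lower bound in (b). Theorem 4 with $\rho\equiv2$ gives the upper bound. Lemma 1(b) with $h=\lfloor T/(32r)\rfloor$ gives (c). ∎

### 6.3. Proof of Theorem 3

**Construct the class.** For each $j\ge1$, set $h=2^{j-1}$, $\delta=h^{-1/2}/12$ and $\gamma=h^{\alpha-1}/12\le\delta$. Include in $\Theta$ the two vectors

$$
\theta^0=\Big(S+\delta,\ S-\gamma,\ \frac1{4j}\Big),\qquad\theta^1=\Big(S-\delta,\ S+\delta,\ \frac1{4j}\Big).\tag{4}
$$

The third arm serves only to reveal $j$.

**Bound the stationary regret.** Let $T\ge2$ and $J=\lceil2\log_2T\rceil+1$. The values $1/(4j)$ for $j\le J$ are $\gtrsim J^{-2}$ apart. So $\mathcal O(\log^5T)$ pulls of arm 3 determine $\min\{j,J\}$ with error probability at most $1/T$.

If $j\ge J$, play arm 2, whose shortfall is at most $1/T$. Otherwise, pull arm 2 for $m=\lceil8\delta^{-2}\log T\rceil$ rounds. Then commit to arm 1 if the average is below $S+\delta/2$, and to arm 2 if not. This choice is wrong with probability at most $1/T$. The $m$ test pulls cost at most

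$$
\gamma\min\{m,T\}\le\gamma m^{1-\alpha}T^\alpha\lesssim T^\alpha\log T.
$$

Hence $\mathcal R(T,1)\lesssim T^\alpha\log T+\log^5T$.

**Verify hardness.** Suppose each round produces independent Gaussian rewards for all three arms, of which the policy reads one. The law of this full array does not depend on the policy. The likelihood ratio $\Lambda$ of $\theta^1$ to $\theta^0$ over $h$ rounds satisfies

$$
\mathbb E_0\Lambda=1,\qquad\mathbb E_0\Lambda^2=e^{h\|\theta^1-\theta^0\|_2^2}\le e^{8h\delta^2}=e^{1/18}\le1+\tfrac1{16}.\tag{5}
$$

By Cauchy–Schwarz, $\mathrm{TV}(P_0,P_1)\le\frac12(\mathbb E_0\Lambda^2-1)^{1/2}\le1/8$.

Let $V$ be the fraction of the $h$ rounds not spent on arm 2. If $R_h^S(\pi;\theta^0)<\gamma h/2$, then $\mathbb E_0V>1/2$, so $\mathbb E_1V\ge1/4$. Under $\theta^1$, arms 1 and 3 have shortfall at least $\delta$. The pair is therefore $(h,h^\alpha/24,\sqrt h/48)$-hard.

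**Optimize $h$.** Apply Lemma 1(a) with the largest power of two $h\le(T/L)^{2\kappa}$. Since $1-\kappa=2\kappa(1-\alpha)$, both $Th^{\alpha-1}$ and $L\sqrt h$ are of order $L^{1-\kappa}T^\kappa$. ∎

### 6.4. Proof of Theorem 4

We may assume that there are exactly $L$ segments. Until the last part of the proof, $h$ may vary between epochs, provided it is chosen from the past and bounded by a fixed $H$. This lets us reuse the argument for Theorem 5.

The function $\beta_h(w)$ decreases in $w$, while $w\beta_h(w)$ increases on $[1,h]$. For $v\in[h]$, comparison with an integral gives

$$
\sum_{w\le v}\beta_h(w)\le v\beta_h(v)\int_0^1\frac{1+\log(1/u)}{\sqrt u}\,du=6v\beta_h(v).\tag{6}
$$

Since $\mathbb P(M\ge m)=\min\{1,\beta_h(m)/\sqrt h\}$ for $m\in[h]$, it follows that $\mathbb EM\le84$.

**Lemma 2.** *Condition on the history through the choice of a step's arm. Let $\delta$ be the shortfall of the base pull, let $s$ be the number of rounds left in its segment after that pull, and let $p$ be the probability of an alarm in this step.*

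*(a) If $s\ge1$ and $\delta\ge2\beta_h(\min\{s,h\})$, then $p\ge\delta/(8\sqrt h)$.*

*(b) If $s\ge h$, then $p\le2\delta/\sqrt h+168/h$.*

The proof is in Section 6.4.1. We write $\delta_i,s_i,p_i,M_i$ for these quantities at step $i$.

**Compare an epoch with a stationary run.** Call an epoch *cut* if it contains the last round of some segment. At most $L$ epochs are cut. Call a step *fresh* if its base pull lies in the segment where its epoch began, and *stale* otherwise.

Condition on the history at the start of an epoch. Consider a comparison run of all $h$ steps, with the same randomness, in which the current segment lasts forever and the epoch is never aborted. In this run $\mathcal B_h$ faces a stationary problem, so its expected total shortfall is at most $\rho(h)$. By Lemma 2(b), the expected number of alarms is at most $2\rho(h)/\sqrt h+168\le N_h/8$.

The real epoch agrees with the comparison run until the segment or the epoch ends. Using Markov's inequality for the second claim, we obtain, conditionally on that history,

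$$
\mathbb E\sum_{\text{fresh }i\text{ in the epoch}}\delta_i\le\rho(h),
\qquad
\mathbb P(\text{the epoch is cut or completed})\ge\tfrac78.\tag{7}
$$

**Reduce the regret to base pulls.** Let $v_\ell=\min\{n_\ell,H\}$ and $B_\ell=v_\ell\beta_H(v_\ell)$. Then

$$
14\sqrt{v_\ell}\le B_\ell\le14\min\big\{\sqrt H,\ \sqrt{n_\ell\log(eH)}\big\}.\tag{8}
$$

The pulls that step $i$ makes in the segment of its base pull cost at most $(1+M_i)\delta_i$. This has conditional mean at most $85\delta_i$.

Every other pull belongs to an audit carried into a segment $\ell\ge1$, where it occupies the first $w\le v_\ell$ rounds. Suppose the audited arm has shortfall $\delta>0$ there. The first $w-1$ of these pulls raised no alarm, so

$$
(w-1)\delta\le B_\ell+\max_{m\le v_\ell}\Big|\sum_{t=T_\ell}^{T_\ell+m-1}\xi_t\Big|.
$$

By Doob's inequality, the maximum has mean at most $2\sqrt{v_\ell}$. The carried pulls thus cost at most $1+B_\ell+2\sqrt{v_\ell}\le2B_\ell$ in expectation. Hence

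$$
R_T^S(\pi;\nu)\le85\,\mathbb E\sum_i\delta_i+2\sum_{\ell\ge1}B_\ell.\tag{9}
$$

**Charge shortfalls to alarms.** Set $\psi(0)=1$, $\psi(s)=2\beta_H(s)$ for $s\in[H]$, and $\psi(s)=0$ for $s>H$. By Lemma 2(a), a step in an epoch with parameter $h$ satisfies

$$
\delta_i\le8\sqrt h\,p_i+28/\sqrt h+\psi(s_i).\tag{10}
$$

Steps whose base pulls lie in segment $\ell$ have distinct values $s_i<n_\ell$. By (6), their $\psi$ terms total at most $1+12B_\ell\le13B_\ell$.

Whether step $i$ occurs, whether it is stale, and its parameter $h$ are all determined before its audit. When we sum (10) over all steps or over the stale steps and take expectations, we may therefore replace $p_i$ by the indicator of an alarm. An epoch has at most $N_h$ alarms and $h$ steps. After this replacement, its total contribution from the first two terms of (10) is at most

$$
8\sqrt h\,N_h+28\sqrt h\lesssim\rho(h)+\sqrt h.\tag{11}
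$$

**Combine the bounds for fixed $h$.** Take $H=h$. Stale steps occur in at most $L-1$ epochs and only in segments $\ell\ge1$. By (8), (10) and (11), their expected total shortfall is $\lesssim(L-1)(\rho(h)+\sqrt h)$.

At most $T/h+L$ epochs are completed or cut. By (7), the expected number of epochs is at most $\frac87(T/h+L)$, and fresh steps contribute at most $\frac87(T/h+L)\rho(h)$. Substituting both bounds into (9) proves (2).

The final claim follows by taking $h=\lceil(T/L)^{2\kappa}\rceil$ for $\alpha\le1/2$ and $h=\lceil T/L\rceil$ for $\alpha>1/2$. ∎

#### 6.4.1. Proof of Lemma 2

Write $\beta=\beta_h$.

(a) Let $m$ be the least integer with $\beta(m)\le\delta/2$. Since $\beta(1)\ge14$, we have $2\le m\le\min\{s,h\}$. Also $\beta(m)\ge\frac{m-1}{m}\beta(m-1)>\delta/4$, so $\mathbb P(M\ge m)\ge\delta/(4\sqrt h)$.

Given $M\ge m$, avoiding an alarm requires the next $m$ noise variables to average more than $\delta-\beta(m)\ge\beta(m)$. This has probability at most $e^{-m\beta(m)^2/2}\le1/2$, which proves (a).

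(b) If $M\ge1$, then $U\sqrt h\le\beta(M)$. So the event $\{M\ge1,\ \beta(M)<2\delta\}$ has probability at most $2\delta/\sqrt h$.

Now condition on $M=m\ge1$ with $\beta(m)\ge2\delta$, and number the next rounds from $1$. An alarm requires a window in $[m]$, of some length $w$, whose noise sum is at most $-w\beta(w)/2$. Let $v$ be the power of two with $v\le w<2v$. The window lies in an interval $[jv+1,jv+3v]$ with $0\le j<\lceil m/v\rceil$. Some initial partial sum of the noise on that interval must then have absolute value at least $v\beta(v)/4$.

For each such interval, the sub-Gaussian maximal inequality bounds the probability by

$$
2\exp\Big(-\frac{v\beta(v)^2}{96}\Big)\le2\Big(\frac v{eh}\Big)^2.
$$

There are at most $2m/v$ intervals for each power of two $v\le m$. A union bound gives $8m^2/(eh)^2\le2m/h$. Averaging over $M$ gives at most $168/h$, which proves (b). ∎

### 6.5. Proof of Theorem 5

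Let $h_j$ be the parameter of epoch $j$. Reaching parameter $h$ takes at least $1+2+\dots+h/2=h-1$ earlier rounds, so we may take $H=T$.

Put $\Sigma=\mathbb E\sum_jh_j^\alpha$. Sum (10) over all steps and use (8), (9) and (11). Since $\sqrt h\le h^\alpha$ and $\sum_\ell\sqrt{n_\ell}\le\sqrt{LT}$, we get

$$
R_T^S(\pi;\nu)\lesssim A\Sigma+\sqrt{LT\log(eT)}.
$$

It remains to bound $\Sigma$. At most $T$ epochs have $h_j=1$. Every other epoch follows a completed epoch of at least $h_j/2$ rounds. Hence $\sum_jh_j\le3T$. By Hölder's inequality, the cut epochs contribute at most $L^{1-\alpha}(3T)^\alpha$ to $\Sigma$.

A completed epoch that is not cut is followed by an epoch with twice its parameter. Such epochs therefore contribute at most $2^{-\alpha}\Sigma$. The second inequality in (7) now gives

$$
\tfrac78\Sigma\le2^{-\alpha}\Sigma+L^{1-\alpha}(3T)^\alpha.
$$

Since $\frac78-2^{-1/2}>\frac16$, we conclude that $\Sigma\le18L^{1-\alpha}T^\alpha$. ∎

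### 6.6. Proof of Theorem 6

We use the second-moment method for sparse mixtures, as in Ingster (1997).

**Construct the environments.** Take the pair (4) for the given $h$. As in Lemma 1, form $q=\lfloor L/2\rfloor$ blocks of $k=\lfloor T/(qh)\rfloor$ windows. Then $qkh\ge T/2$, and $L^2\le T/h$ gives $k\ge q$. Select one window uniformly in each block, independently. Use $\theta^1$ on the selected windows and $\theta^0$ elsewhere.

We count only the regret in selected windows. This regret is unaffected if $\theta^1$ is kept after the last selected window, and that modification leaves at most $2q\le L$ segments. It thus suffices to analyze the unmodified environment.

**Compare with the stationary law.** Let $V_i$ be the fraction of window $i$ not spent on arm 2. By hypothesis, $R_T^S(\pi;\theta^0)<\gamma T/4\le\gamma qkh/2$. Hence $\sum_i\mathbb E_0V_i\ge qk/2$.

Let $Q_i$ be the law of the full reward array given that window $i$ is selected. Its density relative to $P_0$ is

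$$
\Lambda_i\prod_{\text{other blocks }G}\Big(\frac1k\sum_{i'\in G}\Lambda_{i'}\Big),
$$

where the window likelihood ratios $\Lambda_{i'}$ are independent under $P_0$. By (5), the second moment of this density is at most

$$
\Big(1+\frac1{16}\Big)\Big(1+\frac1{16k}\Big)^{q-1}\le e^{1/8}\le\frac54.
$$

So $\mathrm{TV}(Q_i,P_0)\le1/4$. The expected regret in selected windows is at least

$$
\frac{\delta h}{k}\sum_i\mathbb E_{Q_i}V_i\ge\frac{\delta h}{k}\Big(\frac{qk}2-\frac{qk}4\Big)=\frac{q\sqrt h}{48}\ge\frac{L\sqrt h}{144}.
$$

**Optimize $h$.** A policy with the simultaneous guarantee has stationary regret at most $2\lambda T^\kappa$. Define $h_*$ by $h_*^{1-\alpha}=T^{1-\kappa}/(100\lambda)$. If $h_*<1$, then $\lambda>\sqrt T/100$ and the claim holds.

Otherwise, let $h$ be the largest power of two not exceeding $h_*$. Then $2\lambda T^\kappa<Th^{\alpha-1}/48$ and $h\le T/100$. Apply the first part with $L=\lfloor\sqrt{T/h}\rfloor$. Using $(1-\kappa)/2=\kappa(1-\alpha)$, we obtain

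$$
\sqrt T\lesssim\lambda\,(T/h)^{(1-\kappa)/2}\,T^\kappa\asymp\lambda^{1+\kappa}\,T^{1/2-\kappa/2+\kappa^2}.
$$

Rearranging proves the claim. ∎

## 7. Conclusion

Among realizable problems with bounded stationary satisficing regret, the largest minimax regret with $L\ge2$ segments is of order $L^{2/3}T^{1/3}$, and two arms attain it. For a stationary rate $T^\alpha$, the worst-case exponent is $\max\{\alpha,1/(3-2\alpha)\}$. At $\alpha=1/2$, the polynomial costs of not knowing the locations and the number of changes both disappear.

Two refinements remain open. Our constant-factor example with bounded stationary regret uses bounded noise, so the worst case over Gaussian problems is determined only up to logarithmic factors. We also do not know whether the adaptation cost in Theorem 6 is attained. For $\alpha=0$, this would mean regret $\widetilde{\mathcal O}(L^{2/3}T^{3/8})$ for all $L$ simultaneously.
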